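\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\dd{\mathrm{d}}
\def\e{\mathrm{e}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{\Alph{theoremA}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{lema}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Matching concentration bounds for RDSs]{Matching lower and upper concentration bounds for weakly contracting random dynamical systems}
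\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Salcedo proved concentration inequalities for separately Lipschitz observables of random dynamical systems (RDSs) under weak contraction on average, a bound on the summed expected distance between two orbits. We determine, up to absolute constants, the largest fluctuations compatible with such a bound and a bound on the diameter, for every vector of Lipschitz constants and every moment of integer order. We do this when contraction holds on the whole space, and when it holds within finitely many sets visited in a deterministic order. The two answers differ. The lower bounds come from explicit finite systems, which may depend on the Lipschitz constants and on the order of the moment. The upper bounds give Gaussian concentration in terms of the sum of the squared Lipschitz constants, with linear dependence on the contraction parameter and with no uniform rate of contraction.
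\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A function of independent bounded variables, with Lipschitz constant $\gamma_i$ in the $i$-th variable, has Gaussian tails at the scale $(\sum\gamma_i^2)^{1/2}$. In the independent case one also knows how much room for improvement this estimate leaves. Sums of random signs are extremal up to constants, and their tails and moments were computed for every vector $\gamma$ by Montgomery-Smith \cite{MS90} and Hitczenko \cite{Hit93}.

Concentration inequalities for deterministic dynamics were obtained by Collet, Mart\'inez and Schmitt \cite{CMS02} and by Chazottes and Gou\"ezel \cite{CG12}. For stochastic processes, Marton \cite{Mar98} treated equal weights $\gamma_i$, assuming that the futures of any two pasts can be coupled at bounded expected Hamming distance. The martingale method \cite{Rio00,DGW04,CCKR07,KR17} allows general weights, but estimates each increment by its own worst case. Paulin \cite{Pau15} combined it with blocking to get constants linear in the mixing time of a Markov chain. Recently, Chazottes, Gallo and Takahashi \cite{CGT26} handled influences that depend on the configuration, for finitary codings with a moment condition on the coding volume.

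Salcedo \cite{Sal25} studied random dynamical systems through the quantity
\[
\lambda_n=\sup_{x,y}\sum_{k=0}^n\bE\left[d(X_k^x,X_k^y)\right].
\]
The supremum is outside the sum. Hence a bound on $\lambda_n$ limits how often two orbits are far apart, but does not say when this happens. Accordingly, the variance proxy in \cite[Theorem A]{Sal25} is of order $n\lambda_n^2\max_i\gamma_i^2$ when the maps carry the supremum metric. The sum $\sum\gamma_i^2$ is reached there in two restricted situations: under a summable uniform rate of contraction \cite[Theorem 2]{Sal25}, and for the stationary variance with nonincreasing weights \cite[Proposition 3]{Sal25}.

We determine how far these inequalities can be improved. For every weight vector and every confidence level, we construct a system whose fluctuations are as large as the diameter and $\lambda_n$ allow, up to absolute constants, and we prove the matching upper bound.

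The rest of this section contains the definitions and the main results. Section~\ref{sec:upper} proves the upper bounds. In Section~\ref{sec:appl} we evaluate the bounds for time averages and for subsampled orbits. Section~\ref{sec:examples} constructs the extremal systems. Two martingale estimates are recalled in the appendix.

\subsection{Random dynamical systems}

Let $(M,d)$ be a separable metric space. Let $\nu$ be a probability measure on a family $\cG$ of maps of $M$, with $(f,x)\mapsto f(x)$ measurable. Continuity of the maps will not be used. Given independent maps $F_1,F_2,\ldots$ with law $\nu$, the \emph{fiber chain} and the \emph{skew chain} started at $x$ are
\[
X_k^x=F_k\circ\cdots\circ F_1(x),\qquad Y_k^x=(F_{k+1},X_k^x),\qquad k\ge0.
\]

As in \cite[Theorem 1]{Sal25}, contraction may be required only within pairwise disjoint nonempty closed sets $\cI_1,\ldots,\cI_\ell\subset M$. We assume that they are visited in a deterministic order: there is a map $\pi$ of $\{1,\ldots,\ell\}$ into itself such that
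\begin{equation}\label{eq:itinerary}
f(\cI_j)\subset\cI_{\pi(j)}\qquad\text{for all $f\in\cG$ and all $j$.}
\end{equation}
Initial points are always taken in $\bigcup_j\cI_j$. Set
\[
D=\max_j\sup_{x,y\in\cI_j}d(x,y),\qquad
\lambda_n=\max_j\sup_{x,y\in\cI_j}\sum_{k=0}^n\bE\left[d(X_k^x,X_k^y)\right].
\]
For $n,m\in\bN=\{1,2,\ldots\}$, let $\cW(n,m)$ be the class of systems satisfying \eqref{eq:itinerary} with $D\le1$ and $\lambda_n\le m$. Let $\cW_1(n,m)$ be the subclass with $\ell=1$ and $\cI_1=M$. For this subclass \eqref{eq:itinerary} is automatic, and we are in the setting of \cite[Theorem A]{Sal25}. Such a system is \emph{weakly contracting on average} if $\sup_k\lambda_k<\infty$.

\begin{remark}
In \cite[Theorem 1]{Sal25}, the set containing $f(\cI_j)$ may depend on $f$. That statement needs an additional hypothesis such as \eqref{eq:itinerary}. Indeed, let $M=\{-1,0,1\}$, and let two equally likely maps fix $\pm1$ and send $0$ to $1$ and to $-1$, respectively. If the sets $\cI_j$ are the singletons, then $\lambda_n=0$. Yet $\frac1n\sum_{k=1}^nX_k^0$ is a fair sign for every $n$.
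\end{remark}

\subsubsection{Notations}

The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $a\approx b$ for $cb\le a\le Cb$, and $x\vert_a^b=(x_a,\ldots,x_b)$. For $\gamma\in[0,\infty)^n$, the set $\Lip_d(M^n,\gamma)$ consists of the functions $\varphi\colon M^n\to\bR$ with
\[
\left|\varphi(x\vert_1^n)-\varphi(y\vert_1^n)\right|\le\sum_{i=1}^n\gamma_i\,d(x_i,y_i).
\]
The deterministic coordinate $X_0^x$ is omitted, and we put
\[
Z_\varphi^x=\varphi(X^x\vert_1^n)-\bE\left[\varphi(X^x\vert_1^n)\right].
\]

For a set $B$ of indices, let $\gamma(B)=\sum_{i\in B}\gamma_i$. Define the blocks $B_j=\{i\le n:(j-1)m<i\le jm\}$, $j\ge1$, and the norm
\[
\|\gamma\|_{(m)}=\Big(\sum_j\gamma(B_j)^2\Big)^{1/2},
\qquad\text{so that}\qquad
\|\gamma\|_2\le\|\gamma\|_{(m)}\le\sqrt m\,\|\gamma\|_2 .
\]
Given $r\in\bN$, write $\gamma=\gamma^\sharp+\gamma^\flat$, where $\gamma^\sharp$ keeps the $\min\{rm,n\}$ largest entries of $\gamma$ in their positions and vanishes elsewhere. Ties are broken arbitrarily. Then
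\begin{equation}\label{eq:flat}
rm\,\|\gamma^\flat\|_\infty\le\|\gamma^\sharp\|_1 .
\end{equation}

\subsection{Main Results}

We begin with contraction on the whole space.

\begin{theoremA}\label{thm:A}
Let $n,m,r\in\bN$ and $\gamma\in[0,\infty)^n$, and set
\[
N_1=\|\gamma^\sharp\|_1+\sqrt r\,\|\gamma^\flat\|_{(m)} .
\]
\begin{enumerate}[(i)]
\item For every system in $\cW_1(n,m)$, every $x\in M$ and every $\varphi\in\Lip_d(M^n,\gamma)$,
\[
\|Z_\varphi^x\|_{L^r}\le CN_1\qquad\text{and}\qquad\bP\left(|Z_\varphi^x|>CN_1\right)\le\e^{-r}.
\]
\item There exist a system in $\cW_1(n,m)$ on a finite space, with $\sup_k\lambda_k\le m$, a point $x$, and an additive observable $\varphi\in\Lip_d(M^n,\gamma)$ such that
\[
\bP\left(Z_\varphi^x\ge cN_1\right)\ge\e^{-Cr}.
\]
\end{enumerate}
In particular, the supremum of $\|Z_\varphi^x\|_{L^r}$ over all the choices in \textup{(i)} is $\approx N_1$.
\end{theoremA}

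With several sets $\cI_j$, the system can keep track of time without increasing $\lambda_n$. The positions of the weights then cease to matter, and the fluctuations can be larger.

\begin{theoremA}\label{thm:B}
All the assertions of Theorem~\ref{thm:A} hold with $\cW(n,m)$ in place of $\cW_1(n,m)$, with $x\in\bigcup_j\cI_j$, and with $N_1$ replaced by
\[
N=\|\gamma^\sharp\|_1+\sqrt{rm}\,\|\gamma^\flat\|_2 .
\]
\end{theoremA}

The extremal systems, and the number $\ell$ in Theorem~\ref{thm:B}, may depend on $n,m,r,\gamma$. Thus the theorems describe what can be deduced from $D$ and $\lambda_n$; an individual system may concentrate better. For $m=1$, both formulas reduce to the one for random signs in \cite{MS90,Hit93}. The ratio $N/N_1$ can be of order $\sqrt m$; see Section~\ref{sec:thin}.

\begin{corollary}\label{cor:GCB}
Assume \eqref{eq:itinerary} and $0<D<\infty$. For all $x\in\bigcup_j\cI_j$, $\gamma\ne0$, $\varphi\in\Lip_d(M^n,\gamma)$ and $t>0$,
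\begin{equation}\label{eq:GCB}
\bP\left(Z_\varphi^x>t\right)\le\exp\left(-\frac{t^2}{C\,D\lambda_n\sum_i\gamma_i^2}\right).
\end{equation}
Suppose also that $\nu$ is a Borel measure for a separable metric $\varrho$ on $\cG$ of finite diameter $|\cG|_\varrho$. Then the same bound holds for observables of $Y^x\vert_0^n$ that are separately Lipschitz for $d+\varrho$, with $D\lambda_n$ replaced by $(|\cG|_\varrho+D)(|\cG|_\varrho+\lambda_n)$.
\end{corollary}

The corresponding denominator in \cite[Theorem A]{Sal25} is
\[
12\,n\,(|\cG|_\varrho+\lambda_n)^2\max_i\gamma_i^2 .
\]
Since $D\le\lambda_n$, the corollary contains that theorem up to the absolute constant. Conversely, Theorem~\ref{thm:B}(ii) with $r=1$ shows that, over $\cW(n,m)$, the order $m\|\gamma\|_2^2$ of the denominator in \eqref{eq:GCB} is optimal for each $\gamma$ with $2m\|\gamma\|_\infty^2\le\|\gamma\|_2^2$.

\section{Concentration inequalities}\label{sec:upper}

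We first illustrate why the upper bounds cannot be obtained from the uniform coefficients $u_k=\sup_{x,y}\bE[d(X_k^x,X_k^y)]$.

\begin{example}
On $\{0\}\cup\{2^{-j}:j\ge0\}$, let $f(1)=0$ and $f(z)=2z$ for $z\ne1$. Take the product of $f$ with a bit that is resampled at every step, and add the two metrics. Then $\lambda_n\le5$ for all $n$, while $u_k\ge1$ for all $k$. For $\gamma_i=(n+1-i)^{-1/2}$, Theorems A and 2 of \cite{Sal25} give variance proxies of order $n$ and $n^2$. Corollary~\ref{cor:GCB} gives one of order $\log(n+1)$.
\end{example}

Both upper bounds will follow from an inequality of Bernstein type.

\begin{theorem}\label{thm:laplace}
There is an absolute constant $c_0\in(0,1)$ with the following property. Consider either a system in $\cW_1(n,m)$ and $v(\gamma)=\|\gamma\|_{(m)}^2$, or a system in $\cW(n,m)$ and $v(\gamma)=m\|\gamma\|_2^2$. If $m\|\gamma\|_\infty\le c_0$, then for every initial point $x$ and every $\varphi\in\Lip_d(M^n,\gamma)$,
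\[
\log\bE\left[\exp Z_\varphi^x\right]\le C\,(1+v(\gamma)).
\]
\end{theorem}

\subsection{Auxiliary results}

Fix a system in $\cW(n,m)$. Let $X_0$ be a possibly random point of one fixed set $\cI_j$, independent of the maps. Put $X_k=F_k(X_{k-1})$ and $\cF_k=\sigma(X_0,F_1,\ldots,F_k)$. By \eqref{eq:itinerary}, the law $\mu_k$ of $X_k$ is carried by one of the sets $\cI_1,\ldots,\cI_\ell$. For $0\le k<i\le n$, define the $\cF_k$-measurable variable
\[
\epsilon_{k,i}=\left.\int\bE\left[d(X_{i-k}^z,X_{i-k}^y)\right]\dd\mu_k(y)\,\right|_{z=X_k}.
\]
Almost surely,
\begin{equation}\label{eq:eps}
0\le\epsilon_{k,i}\le1,\qquad\sum_{i=k+1}^n\epsilon_{k,i}\le m .
\end{equation}
For $0\le k\le b\le n$ and $\psi\in\Lip_d(M^b,\gamma\vert_1^b)$, set
\[
R_k\psi(x\vert_1^k)=\bE\left[\psi(x\vert_1^k,X\vert_{k+1}^b)\right].
\]
In this section, a function written without arguments is evaluated along $(X_i)$. Thus $R_0\psi=\bE[\psi]$ and $R_b\psi=\psi$. These random variables are bounded, because $D\le1$.

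\begin{lemma}\label{lem:restart}
We have $R_k\psi\in\Lip_d(M^k,\gamma\vert_1^k)$ and, almost surely,
\begin{align}
\left|\bE[\psi\mid\cF_k]-R_k\psi\right|&\le\sum_{i=k+1}^b\gamma_i\,\epsilon_{k,i}\le m\|\gamma\|_\infty,\label{eq:restart}\\
\left|R_k\psi-R_{k-1}\psi\right|&\le\gamma_k\qquad(k\ge1).\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
Averaging preserves the Lipschitz constants. The two terms on the left of \eqref{eq:restart} have the same first $k$ arguments. The remaining arguments are averaged over an orbit started at $X_k$ in one term, and at an independent point of law $\mu_k$ in the other. Driving the two orbits by the same maps gives \eqref{eq:restart}. The two integrands in \eqref{eq:step} differ only in their $k$-th arguments, which belong to one set of diameter at most~$1$.
\end{proof}

We now prove a variance bound for each class. The telescoping sum in the first proof is adapted from \cite[Proposition 3]{Sal25}.

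\begin{proposition}\label{prop:var1}
Let $\cB$ be the trace on $\{1,\ldots,n\}$ of any partition of $\bZ$ into intervals of $m$ integers. For a system in $\cW_1(n,m)$, $x\in M$ and $\varphi\in\Lip_d(M^n,\gamma)$,
\[
\Var\varphi(X^x\vert_1^n)\le22\sum_{B\in\cB}\gamma(B)^2+4m^2\|\gamma\|_\infty^2 .
\]
\end{proposition}

\begin{proof}
Let $\eta_s$ be the law of $X_s^x$, and give $X_0$ the law $\frac1n\sum_{s=1}^n\eta_s$. For $0\le k\le n$ we have $\mu_k\le\bar\eta\coloneqq\frac1n\sum_{s=1}^{2n}\eta_s$. The measure $\bar\eta$ has mass $2$, so
\[
\theta_j\coloneqq\int\bE\left[d(X_j^x,X_j^y)\right]\dd\bar\eta(y)
\qquad\text{satisfies}\qquad\sum_{j=1}^n\theta_j\le2m .
\]
Fix $k<i$. Let $X_k'$ have law $\mu_k$ and be independent of everything else, and put $X'_t=F_t(X'_{t-1})$ for $t>k$. Then $\bE[\epsilon_{k,i}]=\bE[d(X_i,X_i')]$. If $1\le j\le i-k$, both $X_{i-j}$ and $X'_{i-j}$ have law $\mu_{i-j}$ and are independent of the later maps. Comparing $X_i$ and $X_i'$ with $F_i\circ\cdots\circ F_{i-j+1}(x)$ gives $\bE[\epsilon_{k,i}]\le2\theta_j$. Hence
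\[
\bE[\epsilon_{k,i}]\le a_{i-k},\qquad\text{where }a_j=\min\{1,2\theta_1,\ldots,2\theta_j\}.
\]
Put $a_0=1$, and $a_j=0$ for $j>n$. This sequence is nonincreasing and $\sum_{j\ge1}a_j\le4m$. Therefore $\sum_{q\ge0}a_{qm}\le5$.

Let $H_k=R_k\varphi-R_{k-1}\varphi$. It is $\cF_k$-measurable, and $\sum_{i>k}H_i=\varphi-R_k\varphi$. By Lemma~\ref{lem:restart},
\begin{align*}
\Var\varphi(X\vert_1^n)&=\sum_k\bE[H_k^2]+2\sum_k\bE\big[H_k\,(\bE[\varphi\mid\cF_k]-R_k\varphi)\big]\\
&\le\sum_{k,i}\gamma_k\gamma_i\,a_{|i-k|}.
\end{align*}
If the blocks of $k$ and $i$ are $q\ge1$ positions apart, then $a_{|i-k|}\le a_{(q-1)m}$. By the Cauchy--Schwarz inequality, the last sum is at most $11\sum_B\gamma(B)^2$.

It remains to return to the initial point $x$. Put $d_i=d(X_i^x,X_i)$. The Markov property gives $\bE[\sum_{j=i}^nd_j\mid\cF_i]\le m$, and so
\[
\bE\Big[\Big(\sum_{i=1}^nd_i\Big)^2\Big]\le2\sum_{i=1}^n\bE\Big[d_i\sum_{j=i}^nd_j\Big]\le2m^2 .
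\]
Since $|\varphi(X^x\vert_1^n)-\varphi(X\vert_1^n)|\le\|\gamma\|_\infty\sum_id_i$, the proposition follows.
\end{proof}

This proof compares orbits of different ages, which need not lie in the same set when $\ell>1$. For the general case we bisect time, as in the dyadic arguments for partial sums in \cite{MW00,PU05}. We measure time by the variance of the Doob martingale of $\varphi$, and average over translations of the dyadic grid, a device familiar from harmonic analysis \cite{GJ82}. A maximal inequality then allows us to apply \eqref{eq:eps} to all scales at once.

\begin{proposition}\label{prop:var2}
For a system in $\cW(n,m)$, an initial point $x$ and $\varphi\in\Lip_d(M^n,\gamma)$,
\[
\Var\varphi(X^x\vert_1^n)\le Cm\|\gamma\|_2^2 .
\]
\end{proposition}

\begin{proof}
Take $X_0=x$. After scaling $\varphi$ and $\gamma$, we may assume that the variance is $1$. We must prove that $1\le C\sqrt m\,\|\gamma\|_2$.

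\medskip\noindent\textbf{Step 1: Change of time.}
Let $W_k=\bE[\varphi\mid\cF_k]$ and $\xi_k=W_k-W_{k-1}$. Define
\[
\delta_k=\bE[\xi_k^2]+\frac1n,\qquad\tau_k=\delta_1+\cdots+\delta_{k-1}+\frac{\delta_k}2 .
\]
Then $0<\tau_1<\cdots<\tau_n<2$, and $\delta_a+\cdots+\delta_i\le2(\tau_i-\tau_a)$ for $a<i$. Let $k(t)=\#\{k:\tau_k\le t\}$. For $u\in\cU\coloneqq\{2,1,\frac12,\frac14,\ldots\}$, set
\[
\Delta_u(t)=\sum_{t-u<\tau_k\le t}\xi_k,\qquad
V_u(t)=\sum_{t-u<\tau_k\le t}\left(\xi_k^2+\bE[\xi_k^2\mid\cF_{k-1}]\right).
\]
Suppose that some $\tau_i$ lies in $(t,t+u]$. If these sums are nonempty and $a$ is their first index, then $\tau_i-\tau_a\le2u$. Consequently,
\begin{equation}\label{eq:energy}
\bE[\Delta_u(t)^2]\le4u,\quad\bE[V_u(t)]\le8u\qquad\text{if some $\tau_i\in(t,t+u]$.}
\end{equation}

\medskip\noindent\textbf{Step 2: Bisection.}
For $0\le a\le b\le n$, let
\[
\cC(a,b)=\sup\left\{\bE[\psi\,(W_b-W_a)]:\psi\in\Lip_d(M^b,\gamma\vert_1^b)\right\}.
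\]
Then $\cC(a,a)=0$ and $\cC(0,n)\ge1$. Subtracting $R_{k-1}\psi$ from $\psi$ and using \eqref{eq:step} gives $\cC(k-1,k)\le\gamma_k\bE|\xi_k|$. Hence $\sum_k\cC(k-1,k)\le\|\gamma\|_2$. For $a\le k\le b$, write
\[
\bE[\psi(W_b-W_a)]=\bE[\psi(W_b-W_k)]+\bE\big[\bE[\psi\mid\cF_k](W_k-W_a)\big].
\]
Replacing $\bE[\psi\mid\cF_k]$ by $R_k\psi$ and applying Lemma~\ref{lem:restart}, we get
\begin{equation}\label{eq:rec}
\cC(a,b)\le\cC(a,k)+\cC(k,b)+\bE\Big[|W_k-W_a|\sum_{i=k+1}^b\gamma_i\,\epsilon_{k,i}\Big].
\end{equation}

Fix $s\in(0,2)$. Bisect $(-s,4-s]$ repeatedly, until each interval contains at most one $\tau_k$. When $(t-u,t+u]$ is bisected, apply \eqref{eq:rec} with $(a,k,b)=(k(t-u),k(t),k(t+u))$. The last term of \eqref{eq:rec} is then
\[
E_u(t)=\sum_{i:\,t<\tau_i\le t+u}\gamma_i\,\bE\left[\epsilon_{k(t),i}\,|\Delta_u(t)|\right],
\]
which vanishes for $t\notin(0,2)$. For $u=2$, the only midpoint is $2-s$. For $u\le1$, the midpoints belong to $u-s+2u\bZ$, and $2$ is an integer multiple of $2u$. Averaging over $s\in(0,2)$ therefore yields
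\begin{equation}\label{eq:master}
1\le\|\gamma\|_2+\sum_{u\in\cU}\frac1u\int_0^2E_u(t)\,\dd t=\|\gamma\|_2+\sum_{i=1}^n\sum_{u\in\cU}T_{i,u},
\end{equation}
where
\[
T_{i,u}=\frac{\gamma_i}u\int_{\tau_i-u}^{\tau_i}\bE\left[\epsilon_{k(t),i}\,|\Delta_u(t)|\right]\dd t .
\]
From now on, sums over $i$ omit the indices with $\gamma_i=0$.

\medskip\noindent\textbf{Step 3: Small scales.}
Set $\kappa_i=m\gamma_i^2/\|\gamma\|_2^2$. By \eqref{eq:eps} and \eqref{eq:energy}, $T_{i,u}\le2\gamma_i\sqrt u$. Thus
\begin{equation}\label{eq:small}
\sum_i\sum_{u<\kappa_i}T_{i,u}\le7\sum_i\gamma_i\sqrt{\kappa_i}=7\sqrt m\,\|\gamma\|_2 .
\end{equation}

\medskip\noindent\textbf{Step 4: Large scales.}
Define
\[
\Theta_u(t)=\frac{|\Delta_u(t)|}{\sqrt{u+V_u(t)}},\qquad
Q(t)=\sup_{u\in\cU}\Big(1+\frac{V_u(t)}u\Big)^{1/2},
\]
so that $|\Delta_u(t)|\le\sqrt u\,\Theta_u(t)\,Q(t)$. Consider the random measure with mass $\xi_k^2+\bE[\xi_k^2\mid\cF_{k-1}]$ at $\tau_k$. Its expected total mass is $2$, and $Q^2-1$ is at most twice its centered Hardy--Littlewood maximal function. The weak type $(1,1)$ inequality, applied to each realization, gives
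\[
\bE\left[\mathrm{Leb}\{t:Q(t)^2-1>y\}\right]\le C/y,\qquad y>0 .
\]
Since $\int_0^\infty y^{-1/3}\min\{2,C/y\}\,\dd y<\infty$, it follows that
\begin{equation}\label{eq:max}
\bE\int_0^2Q(t)^{4/3}\,\dd t\le C .
\end{equation}

For $t<\tau_i$, put
\[
\Gamma_i(t)=\gamma_i\sum_{u\in\cU,\ u\ge\max\{\kappa_i,\tau_i-t\}}u^{-1/2}\,\Theta_u(t).
\]
Estimate \eqref{eq:energy} applies to each term, so $\|\Theta_u(t)\|_{L^4}\le C$ by Lemma~\ref{lem:selfnorm}. Summing a geometric series, we obtain $\|\Gamma_i(t)\|_{L^4}\le C\gamma_i\max\{\kappa_i,\tau_i-t\}^{-1/2}$. Therefore
\begin{equation}\label{eq:Gamma}
\sum_i\int_0^{\tau_i}\bE[\Gamma_i(t)^4]\,\dd t\le C\sum_i\frac{\gamma_i^4}{\kappa_i}=\frac{C\|\gamma\|_2^4}m .
\end{equation}
By \eqref{eq:eps}, $\sum_{i:\tau_i>t}\epsilon_{k(t),i}^{4/3}\le m$ almost surely. Apply H\"older's inequality jointly in $i$, $t$ and the realization, and then \eqref{eq:max} and \eqref{eq:Gamma}:
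\begin{align*}
\sum_i\sum_{u\ge\kappa_i}T_{i,u}
&\le\bE\int_0^2\sum_{i:\,\tau_i>t}Q(t)\,\epsilon_{k(t),i}\,\Gamma_i(t)\,\dd t\\
&\le\Big(m\,\bE\int_0^2Q(t)^{4/3}\dd t\Big)^{3/4}\Big(\frac{C\|\gamma\|_2^4}m\Big)^{1/4}
\le C\sqrt m\,\|\gamma\|_2 .
\end{align*}
Together with \eqref{eq:master} and \eqref{eq:small}, this completes the proof.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
Take $X_0=x$. Write $v(\gamma)=\sum_jq_j$, where $q_j=\gamma(B_j)^2$ in the first case and $q_j=m\sum_{i\in B_j}\gamma_i^2$ in the second. In both cases $q_j\le c_0^2$. Group consecutive blocks, closing a group as soon as its sum of $q_j$ reaches $c_0^2$. This gives times $0=t_0<\cdots<t_L=n$, with $L\le1+v(\gamma)/c_0^2$, such that the sum of $q_j$ over the blocks in $(t_{p-1},t_p]$ is at most $2c_0^2$.

Fix $p$ and let $\psi=R_{t_p}\varphi$. For $t_{p-1}\le k<t_p$, conditionally on $\cF_k$, the variable $\psi$ is an observable of the orbit of $X_k$ with weights $\gamma\vert_{k+1}^{t_p}$. Proposition~\ref{prop:var1} in the first case, and Proposition~\ref{prop:var2} in the second, give
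\[
\Var(\psi\mid\cF_k)\le Cc_0^2 .
\]
By Lemma~\ref{lem:restart}, the martingale $\bE[\psi\mid\cF_k]$ has increments bounded by $3c_0$. Choose $c_0$ so that $Cc_0^2\le\frac18$ and $3c_0\le\frac12$. Lemma~\ref{lem:JN} yields
\[
\bE\left[\exp\left(\psi-\bE[\psi\mid\cF_{t_{p-1}}]\right)\,\middle|\,\cF_{t_{p-1}}\right]\le\sqrt2 .
\]
Moreover, $|\bE[\varphi\mid\cF_{t_p}]-\psi|\le c_0$ by \eqref{eq:restart}. Hence
\[
\bE\left[\exp\left(\bE[\varphi\mid\cF_{t_p}]-\bE[\varphi\mid\cF_{t_{p-1}}]\right)\,\middle|\,\cF_{t_{p-1}}\right]\le\sqrt2\,\e^{2c_0}.
\]
Conditioning successively gives $\bE[\exp Z_\varphi^x]\le(\sqrt2\,\e^{2c_0})^L$.
\end{proof}

\begin{proof}[Proof of part (i) of Theorems~\ref{thm:A} and~\ref{thm:B}]
Assume $\gamma\ne0$. With $v$ as in Theorem~\ref{thm:laplace}, the number $\cN=\|\gamma^\sharp\|_1+\sqrt{r\,v(\gamma^\flat)}$ equals $N_1$ or $N$, according to the case.

For each $i$ with $\gamma_i^\sharp>0$, freeze the $i$-th argument of $\varphi$ at a point of the set $\cI_j$ that contains $X_i^x$. We obtain $\psi\in\Lip_d(M^n,\gamma^\flat)$ with $|Z_\varphi^x-Z_\psi^x|\le2\|\gamma^\sharp\|_1$. Let $s=c_0r/\cN$. Then $sm\|\gamma^\flat\|_\infty\le c_0$ by \eqref{eq:flat}, and $s^2v(\gamma^\flat)\le r$. Theorem~\ref{thm:laplace}, applied to $\pm s\psi$, gives $\bE[\exp(s|Z_\psi^x|)]\le\e^{Cr}$. Since $y^r\le r^r\e^y$ for $y\ge0$,
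\[
\|Z_\psi^x\|_{L^r}\le Cr/s\le C\cN .
\]
This proves the moment bound. The tail bound follows from Markov's inequality, after multiplying $C$ by $\e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:GCB}]
Replace $d$ by $d/D$ and $\gamma$ by $D\gamma$, and take $m=\lceil\lambda_n/D\rceil\le2\lambda_n/D$. By the Cauchy--Schwarz inequality, one always has $N\le2\sqrt{rm}\,\|\gamma\|_2$. Theorem~\ref{thm:B}(i) thus gives, in the original notation,
\[
\|Z_\varphi^x\|_{L^r}\le C\sqrt{rD\lambda_n}\,\|\gamma\|_2\qquad\text{for all }r\in\bN .
\]
A centered variable $Z$ with $\|Z\|_{L^r}\le K\sqrt r$ for all $r$ satisfies $\bE[\e^{sZ}]\le\e^{CK^2s^2}$ for all $s$ \cite[Proposition 2.5.2]{Ver18}. This implies \eqref{eq:GCB}.

For the skew chain, let $f\in\cG$ act on $\cG\times M$ by $(g,z)\mapsto(f,g(z))$. Add an isolated point $*$, which $f$ sends to $(f,x)$. The orbit of $*$ at times $1,\ldots,n+1$ is $Y^x\vert_0^n$. The sets $\{*\}$ and $\cG\times\cI_j$ satisfy \eqref{eq:itinerary} and have diameter at most $|\cG|_\varrho+D$. The contraction parameter at time $n+1$ is at most $|\cG|_\varrho+D+\lambda_n\le2(|\cG|_\varrho+\lambda_n)$. Apply \eqref{eq:GCB} to this system.
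\end{proof}

\begin{remark}
Consider any process $X_1,\ldots,X_n$ on a finite alphabet, with the discrete metric and its natural filtration. Assume, as in \cite{Mar98}, that the futures of any two pasts of equal length and positive probability admit a coupling with expected Hamming distance at most $m$. Let $\epsilon_{k,i}$ be the probability of disagreement at time $i$, averaged over the second past. Then \eqref{eq:eps} and Lemma~\ref{lem:restart} hold, and the assumption is preserved by conditioning on a past. The proof of Theorem~\ref{thm:B}(i) uses nothing else about the dynamics. So Marton's condition gives the variance proxy $Cm\sum\gamma_i^2$ for arbitrary weights, without stationarity or the Markov property.
\end{remark}

\section{Applications of concentration inequalities}\label{sec:appl}

\subsection{Time averages}

Let $\gamma_i=1/n$ for all $i$. This covers Birkhoff averages of $1$-Lipschitz functions, and the Kantorovich distance from the empirical measure to a fixed probability measure on a bounded space. Corollary~\ref{cor:GCB} gives
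\[
\bP\left(Z_\varphi^x>t\right)\le\exp\left(-\frac{nt^2}{CD\lambda_n}\right).
\]
This tends to zero when $\lambda_n=o(n)$, whereas the bound in \cite[Theorem A]{Sal25} requires $\lambda_n=o(\sqrt n)$. For equal weights, the same upper bound can also be obtained by blocking, as in \cite{Pau15}. Here
\[
N_1\approx N\approx\min\left\{1,\sqrt{rm/n}\right\},
\]
so the linear dependence on $\lambda_n$ is optimal in both classes.

\subsection{Subsampled orbits}\label{sec:thin}

Let $n=mK$, let $\gamma_i=1$ when $m$ divides $i$, and let $\gamma_i=0$ otherwise. Each block contains one nonzero weight. For $K\ge2rm$,
\[
N_1\approx rm+\sqrt{rK},\qquad N\approx\sqrt{rmK}.
\]
Suppose that $K\ge4m^2$, and take $r=2$. The largest variance is of order $K$ over $\cW_1(n,m)$, as for independent samples. Over $\cW(n,m)$ it is of order $mK$.

Now take $r=\lceil K/m\rceil$, for which $N_1=K$. By Theorem~\ref{thm:A}(ii), some system in $\cW_1(n,m)$ has a deviation of size $cK$ with probability at least $\e^{-CK/m}$. Thus, over $\cW_1(n,m)$, subsampling removes the factor $m$ from the variance, but the best Gaussian variance proxy remains of order $mK$. By contrast, a uniformly ergodic chain sampled once per mixing time has a variance proxy of order $K$ \cite[Corollary 2.11]{Pau15}.

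\section{Examples}\label{sec:examples}

Fix $n,m,r$ and $\gamma\ne0$. We construct one system for each of the three terms that appear in $N_1$ and $N$. In each case $M$ is finite, there is a function $h\colon M\to\{-1,0,1\}$ such that $h/5$ is $1$-Lipschitz, and the observable has the form
\begin{equation}\label{eq:obs}
\varphi(x\vert_1^n)=\frac15\sum_{i\in A}\gamma_i\,h(x_i),\qquad A\subset\{1,\ldots,n\}.
\end{equation}
Hence $\varphi\in\Lip_d(M^n,\gamma)$. The first and third systems use the metric
\begin{equation}\label{eq:metric}
d(z,z')=\frac15\Big(|h(z)-h(z')|+\frac{\mathbf 1_{z\ne z'}}{n+1}\Big),
\end{equation}
whose diameter is less than $1$.

\subsection{A sign kept until prescribed times}

\begin{proposition}\label{prop:low1}
There are a finite system in $\cW_1(n,m)$ with $\sup_k\lambda_k\le m$, a point $x$ and an observable \eqref{eq:obs} such that
\[
\bP\left(Z_\varphi^x\ge\tfrac15\|\gamma^\sharp\|_1\right)\ge4^{-r}.
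\]
\end{proposition}

\begin{proof}
Let $A$ be the support of $\gamma^\sharp$, and $M=\{x,o\}\sqcup(\{1,\ldots,n\}\times\{\pm1\})$. A random map is specified by a fair sign $\sigma$ and an independent Bernoulli variable $\zeta$ of mean $1/(2m)$. It fixes $o$ and sends $x$ to $(1,\sigma)$. It sends $(k,\sigma')$ to $o$ if $k=n$, or if $k\in A$ and $\zeta=1$. Otherwise it sends $(k,\sigma')$ to $(k+1,\sigma')$. Put $h(k,\sigma')=\sigma'$ for $k\in A$, and $h=0$ elsewhere. Use the metric \eqref{eq:metric}.

After each visit to $\{h\ne0\}$, an orbit moves to $o$ with probability at least $1/(2m)$. The expected number of these visits is therefore at most $2m$. Also, all orbits are at $o$ from time $n+1$ on. Hence $\lambda_k\le(4m+1)/5\le m$ for every $k$.

By symmetry, $\varphi(X^x\vert_1^n)$ has mean zero. It equals $\|\gamma^\sharp\|_1/5$ if the first sign is $+1$ and $X_n^x\ne o$. Since $\#A\le rm$, this event has probability at least $\frac12(1-\frac1{2m})^{rm}\ge2^{-r-1}\ge4^{-r}$.
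\end{proof}

\subsection{A slowly refreshed sign}

The next two proofs use the following grouping. Suppose that nonnegative numbers have sum $v>0$ and that each is at most $v/(4r)$. Then there are $r$ disjoint intervals of indices, each with sum at least $v/(2r)$. Indeed, proceed from the left and close an interval as soon as its sum reaches $v/(2r)$. Each closed interval has sum less than $v/r$, so at least $r$ are closed.

\begin{proposition}\label{prop:low2}
Suppose that $\sqrt r\,\|\gamma^\flat\|_{(m)}\ge2\|\gamma^\sharp\|_1$. There are a finite system in $\cW_1(n,m)$ with $\sup_k\lambda_k\le m$, a point $x$ and an observable \eqref{eq:obs} such that
\[
\bP\left(Z_\varphi^x\ge c\sqrt r\,\|\gamma^\flat\|_{(m)}\right)\ge(3/32)^r .
\]
\end{proposition}

\begin{proof}
Let $M=\{-1,0,1\}$, $h(z)=z$, $d(z,z')=|z-z'|/5$ and $x=0$. The map $F_k$ is specified by a fair sign $\sigma_k$ and an independent variable $U_k\in\{-1,0,1\}$ with $\bP(U_k=1)=\bP(U_k=-1)=1/(2m)$. It sends $0$ to $\sigma_k$. It fixes $\pm1$ if $U_k=0$, and sends both points to $U_k$ otherwise. Thus $\lambda_k\le(1+2m)/5\le m$ for every $k$.

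Write $X_i=X_i^0$. The sign $X_1$ is fair, and the products $X_iX_{i+1}$, $i\ge1$, are independent signs of mean $\rho=1-1/m$, independent of $X_1$. For $1\le i\le j\le k\le l$,
\begin{equation}\label{eq:ising}
\bE[X_iX_j]=\rho^{j-i},\qquad\bE[X_iX_jX_kX_l]=\bE[X_iX_j]\,\bE[X_kX_l].
\end{equation}
In particular, all covariances are nonnegative, and those within a block are at least $1/\e$.

Let $v=\|\gamma^\flat\|_{(m)}^2$. By \eqref{eq:flat} and the hypothesis, $\gamma^\flat(B_j)^2\le\|\gamma^\sharp\|_1^2/r^2\le v/(4r)$. Apply the grouping to these numbers, obtaining disjoint unions of blocks $J_1,\ldots,J_r$. The symmetric variables $S_p=\sum_{i\in J_p}\gamma_i^\flat X_i$ satisfy
\[
\bE[S_p^2]\ge\frac v{2\e r},\qquad\bE[S_p^4]\le3\,\bE[S_p^2]^2 .
\]
For the second inequality, bound each fourth moment in \eqref{eq:ising} by the sum over all three pairings of its indices. Symmetry and the Paley--Zygmund inequality give
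\[
\bP\Big(S_p\ge\sqrt{v/(8\e r)}\Big)\ge\frac12\cdot\frac{(3/4)^2}3=\frac3{32}.
\]
Each $S_p$ is a nondecreasing function of the independent variables $\sigma_1,U_2,\ldots,U_n$. Increasing events in independent variables are positively correlated, by Harris's inequality \cite{Har60}. So the $r$ events above occur together with probability at least $(3/32)^r$, and then $\sum_pS_p\ge\sqrt{rv/(8\e)}$. Take $A=\{i\in\bigcup_pJ_p:\gamma_i^\flat>0\}$.
\end{proof}

\subsection{Weighted majorities on overlapping intervals}

The last example must produce the factor $\sqrt m$ however the weights are arranged. We will correlate the observation at time $i$ with a common random walk, through an interval of total squared weight at least $m\gamma_i^2/2$. The contraction parameter is controlled by the overlap of these intervals. The following lemma keeps the overlap of order $m$ while retaining a fixed fraction of the weight.

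\begin{lemma}\label{lem:cover}
Let $J$ be a finite interval of integers, with weights $w_i\ge0$ such that $m\max_iw_i\le w(J)$. There exist $A\subset J$ and, for $i\in A$, intervals $I_i\subset J$ with right endpoint $i$, such that:
\begin{enumerate}[(a)]
\item $w(I_i)\ge mw_i/2$ for every $i\in A$;
\item every integer belongs to at most $m+1$ of these intervals;
\item $w(A)\ge w(J)/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be the set of $i\in J$ with $w(J\cap(-\infty,i])\ge w(J)/2$. Then $w(G)\ge w(J)/2$. For $i\in G$, let $I_i\subset J$ be the shortest nonempty interval ending at $i$ that satisfies (a). It exists by hypothesis. Let $I_i^\circ$ be $I_i$ with its left endpoint removed. By minimality, $w(I_i^\circ)\le mw_i/2$.

Examine the elements of $G$ in decreasing order. Put $i$ into $A$ unless it belongs to at least $m$ of the sets $I_j^\circ$ with $j$ already in $A$.

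No integer belongs to $m+1$ sets $I_j^\circ$ with $j\in A$. Otherwise the smallest of these indices $j$ would belong to the other $m$ sets, and would have been rejected. If $k\in I_i$, then $i=k$ or $k+1\in I_i^\circ$. This proves (b). Finally, each rejected index belongs to at least $m$ of the selected sets, so
\[
m\,w(G\setminus A)\le\sum_{j\in A}w(I_j^\circ)\le\frac m2\,w(A).
\]
Thus $w(A)\ge\frac23w(G)\ge\frac13w(J)$.
\end{proof}

\begin{proposition}\label{prop:low3}
Suppose that $\sqrt{rm}\,\|\gamma^\flat\|_2\ge2\|\gamma^\sharp\|_1$. There are a finite system in $\cW(n,m)$, generated by two maps and with $\sup_k\lambda_k\le m$, a point $x$ and an observable \eqref{eq:obs} such that
\[
\bP\left(Z_\varphi^x\ge c\sqrt{rm}\,\|\gamma^\flat\|_2\right)\ge\e^{-Cr}.
\]
\end{proposition}

\begin{proof}
Put $w_i=(\gamma_i^\flat)^2$ and $v=\sum_iw_i$. By \eqref{eq:flat} and the hypothesis, $w_i\le v/(4rm)$. The grouping gives disjoint intervals $J_1,\ldots,J_r$ with
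\[
w(J_p)\ge\frac v{2r}\ge m\max_iw_i .
\]
Apply Lemma~\ref{lem:cover} to each $J_p$, obtaining sets $A_p$ and intervals $I_i$. Remove from $A_p$ the indices with $w_i=0$, and let $A=\bigcup_pA_p$. Then $\gamma_i=\gamma_i^\flat$ on $A$.

Let $M$ be the set of words in the letters $\pm1$ of length at most $n$, and let $x$ be the empty word. Two equally likely maps append $+1$ and $-1$, respectively, except that both send words of length $n$ to $x$. The $n+1$ sets of words of a given length satisfy \eqref{eq:itinerary}. Define
\[
h(\omega_1\cdots\omega_i)=\sign\Big(\sum_{k\in I_i}\gamma_k^\flat\omega_k\Big)\qquad\text{if }i\in A,
\]
with $\sign0=0$, and let $h=0$ on the other words. Use the metric \eqref{eq:metric}.

Consider two words of the same length $k\ge1$. Their orbits coincide after at most $n$ steps. Before that, their values of $h$ at length $i\ge k$ can differ only if $i\in A$ and $I_i$ contains an index at most $k$. In that case $k\in I_i$. By Lemma~\ref{lem:cover}(b), the sum of all distances between the two orbits is at most $(2(m+1)+1)/5\le m$.

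Now $X_i^x=\omega_1\cdots\omega_i$ for $i\le n$, with independent fair signs $\omega_k$. Set
\[
S_p=\sum_{i\in A_p}\gamma_i^\flat\,h(X_i^x),\qquad T_p=\sum_{k\in J_p}\gamma_k^\flat\omega_k .
\]
Each $S_p$ is an odd function of $(\omega_k)_{k\in J_p}$, so the $S_p$ are independent and symmetric. A weighted sum $T$ of independent fair signs satisfies $\bE[T^4]\le3\bE[T^2]^2$, and hence $\bE|T|\ge(\bE[T^2]/3)^{1/2}$ by H\"older's inequality. For $i\in A_p$, Lemma~\ref{lem:cover}(a) gives
\[
\bE[h(X_i^x)\,T_p]=\bE\Big|\sum_{k\in I_i}\gamma_k^\flat\omega_k\Big|\ge\sqrt{mw_i/6}.
\]
Summing and using Lemma~\ref{lem:cover}(c), we find
\[
\bE[S_pT_p]\ge\sqrt{m/6}\;w(A_p)\ge\tfrac18\sqrt m\,w(J_p).
\]
On the other hand, $\|S_p\|_{L^2}\le C\sqrt{m\,w(J_p)}$ by Proposition~\ref{prop:var2}. With $s_p=\frac1{16}\sqrt{m\,w(J_p)}$, H\"older's inequality yields
\begin{align*}
\bE[S_pT_p]&\le s_p\|T_p\|_{L^2}+\|S_p\|_{L^2}\|T_p\|_{L^4}\,\bP(|S_p|>s_p)^{1/4}\\
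&\le\sqrt m\,w(J_p)\left(\tfrac1{16}+C\,\bP(|S_p|>s_p)^{1/4}\right).
\end{align*}
Comparing the two estimates and using symmetry, we get $\bP(S_p>s_p)\ge c$. By independence, with probability at least $c^r$,
\[
5Z_\varphi^x=\sum_{p=1}^rS_p\ge\frac r{16}\sqrt{\frac{mv}{2r}}=\frac{\sqrt{rm}\,\|\gamma^\flat\|_2}{16\sqrt2}. \qedhere
\]
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of part (ii) of Theorems~\ref{thm:A} and~\ref{thm:B}]
The case $\gamma=0$ is trivial. Let $\cN$ denote $N_1$ or $N$. If its second term is less than $2\|\gamma^\sharp\|_1$, then $\cN\le3\|\gamma^\sharp\|_1$, and Proposition~\ref{prop:low1} applies. Otherwise the second term is at least $\frac23\cN$. We then use Proposition~\ref{prop:low2} for Theorem~\ref{thm:A} and Proposition~\ref{prop:low3} for Theorem~\ref{thm:B}. In all cases $\|Z_\varphi^x\|_{L^r}\ge c\,\e^{-C}\cN$, which proves the assertion about the supremum.
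\end{proof}

\appendix
\section{}

The following estimates are known, and we include their short proofs. In both, $(W_k)_{k=0}^n$ is a bounded martingale with increments $\xi_k$, and $s_k=\bE[\xi_k^2\mid\cF_{k-1}]$. The first combines the supermartingale of Bercu and Touati \cite{BT08} with the Gaussian mixture of de la Pe\~na, Klass and Lai \cite{PKL04}.

\begin{lema}\label{lem:selfnorm}
Let $\Delta=W_n-W_0$ and $V=\sum_k(\xi_k^2+s_k)$. If $u>0$ and $\bE[V]\le8u$, then $\Theta=|\Delta|/\sqrt{u+V}$ satisfies $\bE[\e^{\Theta^2/4}]\le\sqrt3$.
\end{lema}

\begin{proof}
For all real $z$, we have $\e^{z-z^2/2}\le1+z+z^2/2$. For $z\le0$ this holds even with $\e^z$ on the left, and for $z\ge0$ it follows from $z-z^2/2\le\log(1+z)$. Hence $\bE[\e^{\theta\xi_k-\theta^2\xi_k^2/2}\mid\cF_{k-1}]\le\e^{\theta^2s_k/2}$, and so $\bE[\e^{\theta\Delta-\theta^2V/2}]\le1$ for every $\theta\in\bR$. Integrating $\theta$ against the centered Gaussian law of variance $1/u$ gives
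\[
\bE\left[(1+V/u)^{-1/2}\,\e^{\Theta^2/2}\right]\le1 .
\]
By the Cauchy--Schwarz and Jensen inequalities, $\bE[\e^{\Theta^2/4}]\le\bE[(1+V/u)^{1/2}]^{1/2}\le\sqrt3$.
\end{proof}

The second is an estimate of John--Nirenberg type; see \cite{Gar73}.

\begin{lema}\label{lem:JN}
If $|\xi_k|\le\frac12$ and $\bE[(W_n-W_k)^2\mid\cF_k]\le\frac18$ almost surely for all $k$, then $\bE[\e^{W_n-W_0}\mid\cF_0]\le\sqrt2$.
\end{lema}

\begin{proof}
We work conditionally on $\cF_0$. Let $S=\sum_ks_k$. Each $s_k$ is $\cF_{k-1}$-measurable, and $\bE[\sum_{j\ge k}s_j\mid\cF_{k-1}]\le\frac18$. Summing over the last index repeatedly, we get
\[
\bE[S^p]\le p!\sum_{k_1\le\cdots\le k_p}\bE[s_{k_1}\cdots s_{k_p}]\le p!\,8^{-p}.
\]
Thus $\bE[\e^{4S}]\le2$. Since $\e^z\le1+z+z^2$ for $|z|\le1$, we also have $\bE[\e^{2\xi_k}\mid\cF_{k-1}]\le\e^{4s_k}$, and hence $\bE[\e^{2(W_n-W_0)-4S}]\le1$. The Cauchy--Schwarz inequality concludes the proof.
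\end{proof}

\end{document}
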